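# On Learning Functions of Polynomially Many Halfspaces in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytopes, oblique decision trees and threshold networks all depend on their input only through the signs of $k$ linear functions. For distribution-free PAC learning of such functions on $\mathbb R^d$, the best known running time is $2^{\sqrt d(\log d)^{O(k)}}$, which is subexponential only for $k=O(\log d/\log\log d)$. In this article, we give a subexponential algorithm for polynomially many halfspaces. It runs in time $2^{O(k^{7/3}d^{5/6}\log d)}$, which is $2^{o(d)}$ for $k\le d^{1/14}/\log d$. With a different choice of parameters it runs in time $2^{d^{3/4+o(1)}}$ for every $k=d^{o(1)}$. Nothing is assumed about the distribution, the margins, the weights, or the function that combines the signs. The main step is a random reweighting of the sample, which finds a region where all $k$ halfspaces are nearly constant at once. The method also tolerates Massart noise with any number of classes. Complete proofs are given in the Appendix.

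## 1 Introduction

Many classifiers are built from linear ones. A *function of $k$ halfspaces* has the form
$$
h^*(x)=F\big(\operatorname{sign}\langle w_1,x\rangle,\ldots,\operatorname{sign}\langle w_k,x\rangle\big),\qquad x\in\mathbb R^d,\tag{1}
$$
where the vectors $w_j$ and the function $F$ are unknown. Examples include intersections of $k$ halfspaces, decision trees with $k$ linear tests, and networks of any depth whose first layer has $k$ threshold units. In distribution-free PAC learning, we observe labeled examples from an arbitrary distribution and look for any classifier with small error. Linear programming solves the case $k=1$. For larger $k$, it is difficult even to avoid a running time exponential in $d$.

Faster algorithms are known under additional assumptions. One line of work restricts the distribution (Baum, 1990; Blum and Kannan, 1997; Vempala, 2010). Another requires small integer weights or a margin (Klivans et al., 2004; Klivans and Servedio, 2008; Patel and Vempala, 2026). Without such assumptions, the usual approach through polynomial threshold functions fails, because an intersection of two halfspaces can require degree $\Omega(d)$ (Sherstov, 2013). For $k=d^{\Omega(1)}$, lattice assumptions rule out polynomial time (Klivans and Sherstov, 2009).

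Recently, Alman et al. (2026) obtained the first subexponential algorithm for the general problem, with running time $2^{\sqrt d(\log d)^{O(k)}}$. For an intersection of two halfspaces, this has since been sharpened to $2^{O(\sqrt d)}$ (arXiv:2612.19653). The general bound is doubly exponential in $k$, and it gives no saving over $2^d$ once $k$ exceeds a constant multiple of $\log d/\log\log d$. To our knowledge, no $2^{o(d)}$ algorithm was known for the class (1) even at $k=\log d$.

Our first contribution is a subexponential algorithm whose exponent is polynomial in $k$. The table compares the logarithms of the running times at constant accuracy.

| Number of halfspaces | Previous bound | This article |
|---|---|---|
| constant | $\sqrt d\,(\log d)^{O(1)}$ | $d^{3/4+o(1)}$ (no improvement) |
| $\log d\le k\le d^{o(1)}$ | none that is $o(d)$ | $d^{3/4+o(1)}$ |
| $\log d\le k\le d^{1/14}/\log d$ | none that is $o(d)$ | $O(k^{7/3}d^{5/6}\log d)=o(d)$ |

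Some polynomial dependence on $k$ in the exponent is necessary, since the class shatters $2^k$ points when $k<d$.

Our second contribution is the way we control many halfspaces together. Like Alman et al. (2026), we put the sample in Forster position and rely on a Gaussian vector that happens to correlate with a target direction. The difficulty is that making one halfspace constant can undo the work done on the others. We allow this to happen and track it with one potential function. If it happens often, some halfspace must acquire an unusually large margin. That halfspace can then be fixed by a quadratic reweighting, which does comparatively little harm to the rest.

Finally, the reweighting never looks at the labels. This lets us handle Massart noise, with any number of classes.

Section 2 collects the background. Section 3 describes the reweighting method, and Section 4 sets its parameters. The guarantees are stated in Section 5, and Section 6 discusses what remains open. All proofs are in the Appendix.

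## 2 Background

The last coordinate of every covariate vector equals $1$, so that (1) includes intercepts. We set $\operatorname{sign}(0)=+1$. Logarithms are natural and norms are Euclidean. Covariates are rational, with no bound on their size. Running time means the expected number of arithmetic operations, where evaluating an exponential or drawing a standard Gaussian counts as one operation.

### 2.1 Pure Regions and the Reject Option

A *cell* is the set of points with a given sign pattern in (1). Let $\mathcal X$ be a set of at most $n$ sample points, and let $\mu$ be a probability distribution on it. Slightly increasing the last coordinate of each $w_j$ makes every $\langle w_j,x\rangle$, $x\in\mathcal X$, nonzero without changing any sign. We assume that this has been done.

A region $\Omega$ is *$\epsilon$-pure* under $\mu$ if some cell $C$ satisfies
$$
\mu(\Omega\setminus C)\le\epsilon\,\mu(\Omega).
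$$
A pure region gives a classifier with a reject option (Chow, 1970), which predicts the label of $C$ on $\Omega$ and rejects elsewhere. Its predictions are mostly correct, whatever $F$ is. Our task is to find a pure region whose mass is not too small.

### 2.2 Forster Maps

Forster (2002) showed that a linear change of variables, followed by normalization, can make a point set isotropic. We use Theorem 1.5 of Diakonikolas et al. (2023), with accuracy $1/2$. Given $N$ nonzero points in $\mathbb R^r$, their randomized algorithm uses $\operatorname{poly}(N,r)$ arithmetic operations and, with high probability, returns one of the following:

- an invertible matrix $A$ for which the average of $(Ax)(Ax)^T/\|Ax\|^2$ is at least $I/(2r)$ in the semidefinite order;
- a proper subspace $W$ containing more than $N\dim(W)/r$ of the points.

We need the following consequence.

**Proposition 1.** *Given a distribution $\nu$ on $\mathcal X$, one can compute in time $\operatorname{poly}(n,d)$ a map $\phi$ from $\mathbb R^d$ to its unit ball with the following property. For every $j$ there is a unit vector $v$ such that $f=\langle v,\phi\rangle$ satisfies:*

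1. *$\operatorname{sign}\langle w_j,x\rangle$ is constant on $\{x\in\mathcal X:f(x)>0\}$;*
2. *$\nu\big(f\ge 1/(6\sqrt d)\big)\ge 1/(64d)$.*

*The map is described by $O(d^2)$ numbers and evaluated with $O(d^2)$ arithmetic operations and comparisons.*

We call $\phi$ a *Forster map* for $\nu$, and $f$ a *margin* for halfspace $j$. A margin takes values in $[-1,1]$. Property 1 does not involve $\nu$, so it remains valid after the weights change.

## 3 Methodology

Section 3.1 gives the algorithm that proposes regions. Section 3.2 explains why it occasionally proposes a pure one.

### 3.1 Random Reweighting

The algorithm has real parameters $\theta,\kappa$ and integer parameters $m,M$. It maintains a score $S_t$ and the distribution $\nu_t\propto\mu e^{S_t}$ on $\mathcal X$, starting from $S_0=0$.

**Algorithm 1.** For $t=1,\ldots,m$, do the following.

1. Compute and store a Forster map $\phi_t$ for $\nu_{t-1}$.
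2. Toss a fair coin to choose a linear or a quadratic step. After $M$ quadratic steps, always choose a linear step. For a *linear step*, draw $s$ uniformly from $\{1,\ldots,t\}$ and put $\psi_t=\sqrt\theta\,\phi_s$. For a *quadratic step*, draw $s_0,\ldots,s_k$ independently in the same way and put
$$
\psi_t=\big(\sqrt\theta\,\phi_{s_1},\ldots,\sqrt\theta\,\phi_{s_k},\ \sqrt\kappa\,\phi_{s_0},\ \sqrt\kappa\,\phi_{s_0}\otimes\phi_{s_0}\big).
$$
3. Draw a standard Gaussian vector $G_t$ and set
$$
S_t(x)=S_{t-1}(x)+\langle G_t,\psi_t(x)\rangle-\tfrac12\|\psi_t(x)\|^2 .
$$

Output the regions $\{x\in\mathbb R^d:S_t(x)\ge S_t(x')\}$ for all $1\le t\le m$ and $x'\in\mathcal X$.

The update is a discrete form of stochastic localization (Eldan, 2013). A related use of Gaussian vectors appears in Rothvoß's (2014) proof of Lovett's (2016) bound for the log-rank problem.

### 3.2 Guiding the Reweighting

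For the analysis, imagine a guide who knows $w_1,\ldots,w_k$ and may bias the random choices. Any event that the guide can make likely at Kullback–Leibler cost $K$ has probability $e^{-O(K+1)}$ without the guide. The next proposition describes the guide's moves. It uses the Bayesian interpretation of stochastic localization (El Alaoui and Montanari, 2022).

**Proposition 2.** *Let $\nu$ be a distribution on $\mathcal X$, let $\psi$ be a vector-valued map, and let $\Delta=\langle u,\psi\rangle+\text{const}$. There is a random vector $G$ such that $\nu'\propto\nu\exp(\langle G,\psi\rangle-\|\psi\|^2/2)$ satisfies*
$$
\mathbb E\,\nu'(x)=\frac{\nu(x)e^{\Delta(x)}}{\mathbb E_\nu e^{\Delta}}\qquad\text{for all }x\in\mathcal X .
$$
*The Kullback–Leibler divergence of the law of $G$ from the standard Gaussian is at most $\|u\|^2+\max_x\|\psi(x)\|^2$.*

We say that such a step *tilts by* $\Delta$, with *normalizer* $\mathbb E_\nu e^\Delta$. If $f$ is a margin built from a stored map, a tilt by $\pm\theta f$ costs $O(\theta)$. For $|c|\le1$, a tilt by $-\kappa(f-c)^2$ costs $O(\kappa)$.

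A linear tilt with $\theta$ of order $\sqrt d\log d$ makes one halfspace nearly constant. It may also move the weights to a region where an earlier halfspace is no longer constant. Protecting each tilt against all later ones by making it stronger leads to a cost exponential in $k$.

The guide instead keeps one linear tilt per halfspace, all of equal strength. When a margin is no longer positive on nearly all of the mass, the guide removes its tilt and inserts a fresh one. The removal has a normalizer that is not too small, and the insertion has a large one. Thus the product of the normalizers grows with every exchange. Since at most $k$ tilts are present, this growth eventually forces some margin above a threshold $\gamma$ much larger than $1/\sqrt d$.

At that point the guide *locks* the corresponding halfspace. It removes the linear tilts and tilts by $-\kappa(f-c)^2$, where $c>\gamma$ is a common value of the large margin. This suppresses the wrong side by $e^{-\kappa c^2}$. Because the tilt is nonpositive, it raises the weight of other sets only through renormalization. The threshold $\gamma$ balances the cost of the exchanges, which increases with $\gamma$, against the cost of a lock, which decreases.

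## 4 Implementation and Parameter Selection

The parameters depend on the purity level $\epsilon\in(0,1/2]$ and on an integer $L\ge1$, which is the number of scales into which we divide the large margins. Set
$$
M=\binom{k+L}{L},\qquad\text{and assume throughout that }M\le\sqrt d.
$$
Define
$$
\gamma=\Big(\frac M{\sqrt d}\Big)^{L/(2L+1)},\qquad R=k\gamma\sqrt d,\qquad \Lambda=10\log(d/\epsilon),
$$
and run Algorithm 1 with
$$
\theta=6\Lambda\sqrt d,\qquad \kappa=4\theta R,\qquad m=\lceil 31MR\rceil .
$$
The guarantees are expressed through
$$
T(\epsilon)=M\kappa=240\,k\,M^{\frac{3L+1}{2L+1}}\,d^{\frac34+\frac1{8L+4}}\log(d/\epsilon).\tag{2}
$$
Increasing $L$ improves the power of $d$ and worsens the dependence on $k$.

One run takes $\operatorname{poly}(n,d)$ time and proposes at most $mn$ regions. The learners below repeat it many times and use the labels only to choose among the proposals.

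## 5 Learning Theory

We first bound the probability of finding a pure region. We then derive learning guarantees for clean and for noisy labels.

### 5.1 Pure Regions and PAC Learning

**Theorem 1.** *Let $T=T(\epsilon)$. For every $w_1,\ldots,w_k$, every finite set $\mathcal X$ and every distribution $\mu$ on it, Algorithm 1 outputs, with probability at least $e^{-65T}$, an $\epsilon$-pure region of mass at least $e^{-241T}$.*

Neither bound depends on the number of points or on their distances from the hyperplanes. Since $\mu$ is arbitrary, we can apply Theorem 1 at a fixed purity level and boost the resulting classifiers.

**Theorem 2.** *Let $h^*$ be a $\{\pm1\}$-valued function of $k$ halfspaces, and let $\epsilon,\delta\in(0,1/2]$. From independent examples $(X,h^*(X))$ with an arbitrary distribution of $X$, one can compute a classifier whose error is at most $\epsilon$ with probability at least $1-\delta$. The sample size and running time are*
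$$
\exp\Big\{O\Big(k\,M^{\frac{3L+1}{2L+1}}\,d^{\frac34+\frac1{8L+4}}\log d\Big)\Big\}\cdot\operatorname{poly}\big(1/\epsilon,\log(1/\delta)\big),
$$
*where the implied constants are absolute.*

Two choices of $L$ give the bounds announced in Section 1.

**Corollary 1.** *Up to the factor $\operatorname{poly}(1/\epsilon,\log(1/\delta))$, functions of $k$ halfspaces on $\mathbb R^d$ are PAC learnable under arbitrary distributions in time*

1. *$\exp\{O(k^{7/3}d^{5/6}\log d)\}$, if $k+1\le\sqrt d$;*
2. *$\exp\big\{d^{3/4}\,e^{O(\sqrt{\log d\,\log(k+1)})}\big\}$, if $k+1\le d^{1/16}$.*

For example, a network with $d^{1/20}$ threshold units in its first layer and arbitrary further layers is learnable in time $2^{O(d^{0.95}\log d)}$. The learner is improper: it outputs a vote over regions.

### 5.2 Learning under Massart Noise

Now let $F$ take values in any finite label set. Suppose that
$$
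\Pr\{Y\ne h^*(X)\mid X\}\le\eta<1/2\qquad\text{almost surely}.\tag{3}
$$
Both the noise rate and the choice of wrong label may depend on $X$.

**Theorem 3.** *Under (3), one can compute a classifier $h$ such that $\Pr\{h(X)\ne Y\}\le\eta+4\epsilon$ with probability at least $1-\delta$. The sample size and running time are $e^{O(T(\epsilon))}\operatorname{poly}(\log(1/\delta))$. The learner need not know $\eta$.*

For $\epsilon\ge1/\operatorname{poly}(d)$, these are the bounds of Corollary 1. The theorem applies in particular to a multiclass linear classifier with $q$ classes, which is a function of $\binom q2$ halfspaces.

## 6 Conclusion

Arbitrary functions of $d^{\Omega(1)}$ halfspaces can be learned in subexponential time under every distribution. The number of halfspaces that can be handled thus rises from less than $\log d$ to a power of $d$.

Our result does not improve the earlier bounds for constant $k$, where the exponent $\sqrt d\,(\log d)^{O(1)}$ remains better. We do not know whether an exponent $\sqrt d\operatorname{poly}(k,\log d)$ is attainable. In our analysis, ignoring $k$ and lower-order factors, the exchanges cost about $\gamma d$ and a lock costs about $\sqrt d/\gamma$. Going below $d^{3/4}$ by this route would require making one of them cheaper.

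## Appendix

### Proof of Proposition 1

Take $\lfloor2n\nu(x)\rfloor$ copies of each $x\in\mathcal X$, and multiply the copies by distinct positive integers so that they are distinct points. There are between $n$ and $2n$ copies in total. Hence the fraction coming from $x$ is at most $2\nu(x)$.

Apply the algorithm quoted in Section 2.2. Both of its outcomes can be checked, so we repeat it if it fails. Whenever it returns a subspace, recurse on the copies in that subspace. After at most $d$ calls, we have a subspace $V$ of dimension $r\ge1$ containing at least an $r/d$ fraction of the copies. We also have an isomorphism $A:V\to\mathbb R^r\subseteq\mathbb R^d$ under which the normalized copies in $V$ have second moment at least $I/(2r)$ on $\mathbb R^r$.

For nonzero $x\in V$, put $\phi(x)=Ax/(b\|Ax\|_\infty)$, where $b$ is the least positive integer with $b^2\|Ax\|_\infty^2\ge\|Ax\|^2$. Then $1/2\le\|\phi(x)\|\le1$. Put $\phi(x)=0$ elsewhere. This map is invariant under positive scaling and has the stated complexity.

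The functional $\langle w_j,\cdot\rangle$ is nonzero on $V$, so it equals a positive multiple of $\langle v,A\,\cdot\rangle$ there, for some unit vector $v\in\mathbb R^r$. Both $v$ and $-v$ satisfy property 1. Moreover,
$$
\mathbb E_\nu\langle v,\phi\rangle^2\ge\frac12\cdot\frac rd\cdot\frac14\cdot\frac1{2r}=\frac1{16d}.
$$
Since $|\langle v,\phi\rangle|\le1$, the event $|\langle v,\phi\rangle|\ge1/(6\sqrt d)$ has probability at least $1/(16d)-1/(36d)\ge1/(32d)$. One of $v$ and $-v$ therefore satisfies property 2. ∎

### Proof of Proposition 2

Let $\nu^\Delta=\nu e^\Delta/\mathbb E_\nu e^\Delta$. Draw $X\sim\nu^\Delta$ and an independent standard Gaussian $\zeta$, and set $G=u+\psi(X)+\zeta$. By Bayes' rule, the conditional law of $X$ given $G$ is proportional to
$$
\nu^\Delta(x)\exp\{\langle G-u,\psi(x)\rangle-\|\psi(x)\|^2/2\}.
$$
This law is $\nu'$, so $\mathbb E\nu'=\nu^\Delta$.

The law of $G$ is a mixture of Gaussians with identity covariance and means $u+\psi(x)$. By convexity, its divergence from the standard Gaussian is at most $\max_x\|u+\psi(x)\|^2/2\le\|u\|^2+\max_x\|\psi(x)\|^2$. ∎

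### Proof of Theorem 1

Put $\xi=\epsilon/(8k)$, $H=2(k+1)M$, and $\gamma_\ell=\gamma^{1-\ell/L}$ for $0\le\ell\le L$. Since $2\le k+1\le M\le\sqrt d$, we have $d\ge4$, $d^{-1/4}\le\gamma\le1$ and $k\le R\le d$. Also $H\le2d$, $m\le32MR\le32d^{3/2}$ and $\kappa\le24\Lambda d^{3/2}$. Together with $d/\epsilon\ge8$, these bounds give
$$
\max\Big\{2\log\frac{64d}\xi,\ \log(2m),\ \log\frac{eHk\lceil\sqrt\kappa\rceil}\xi\Big\}\le\Lambda\le6\Lambda R=k\theta\gamma.\tag{A.1}
$$
The definition of $\gamma$ gives $\kappa\gamma^{1+1/L}=4Mk\theta$. Hence, for $1\le\ell\le L$,
$$
\kappa\gamma_{\ell-1}^2\ge\kappa\gamma\gamma_{\ell-1}=4Mk\theta\gamma_\ell.\tag{A.2}
$$

**Step 1: the guided run.** The guided run computes Forster maps exactly as Algorithm 1 does. It chooses the step types and indices by the rules below, and draws each $G_t$ as in Proposition 2.

It keeps a set $J\subseteq\{1,\ldots,k\}$ of locked indices, initially empty. Each $j\in J$ has a *level* in $\{1,\ldots,L\}$ and an *exceptional set* $E_j\subseteq\mathcal X$, outside which $\operatorname{sign}\langle w_j,x\rangle$ is constant.

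The run is divided into phases. At the start of a phase, set $f_i=0$ for every $i\notin J$. Write $\nu$ for the current distribution and $f_{\max}=\max_{i\notin J}f_i$, with an empty maximum equal to $-\infty$. Repeatedly apply the first rule whose condition holds.

**(a) Lock**, if $\nu(f_{\max}>\gamma)>\xi$. Divide $(\gamma,1]$ into $\lceil\sqrt\kappa\rceil$ equal intervals. Choose $i\notin J$ and one such interval $I$ so that
$$
U=\{x:f_i(x)=f_{\max}(x)\in I\}\quad\text{satisfies}\quad\nu(U)\ge\frac{\xi}{k\lceil\sqrt\kappa\rceil}.
$$
Let $c$ be the right endpoint of $I$. In one quadratic step, tilt by
$$
-\theta\sum_{i'\notin J}f_{i'}-\kappa(f_i-c)^2.\tag{A.3}
$$
Add $i$ to $J$, with $E_i=\{f_i\le0\}$ and with the level $\ell$ for which $c\in(\gamma_{\ell-1},\gamma_\ell]$. Remove from $J$ all indices of level less than $\ell$. This ends the phase.

**(b) Stop**, if $\nu(f_i\le0)\le\xi$ for every $i\notin J$.

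**(c) Exchange**, otherwise. Choose $i\notin J$ with $\nu(f_i\le0)>\xi$. In one linear step, tilt by $-\theta f_i$. In the next step, replace $f_i$ by a margin for halfspace $i$ from the newly computed Forster map, and tilt by $\theta f_i$.

All these tilts are available. A linear tilt uses $u=\pm\sqrt\theta\,v$, where $v$ is the unit vector of the margin, or $u=0$ if $f_i=0$. The tilt (A.3) uses at most $k$ such blocks, followed by $2c\sqrt\kappa\,v$ and $-\sqrt\kappa\,v\otimes v$, where $v$ belongs to $f_i$. Unused blocks are zero. Thus
$$
\begin{array}{lll}
\|u\|^2\le\theta,&\|\psi\|^2\le\theta&\text{in a linear step},\\
\|u\|^2\le k\theta+5\kappa,&\|\psi\|^2\le k\theta+2\kappa&\text{in a quadratic step}.
\end{array}\tag{A.4}
$$

Let $n_\ell$ count the locked indices of level $\ell$. Each lock strictly increases $(n_L,\ldots,n_1)$ in lexicographic order. There are exactly $M$ nonnegative integer vectors of length $L$ with sum at most $k$. Hence there are at most $M-1$ locks and at most $M$ phases.

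**Step 2: a martingale.** Consider a phase with initial distribution $\beta$. At any time in the phase, let $\Gamma$ be the sum of its tilts so far, and let $Z$ be the product of their normalizers. Each normalizer is computed under the distribution just before its step. Define a nonnegative measure $\pi$ by
$$
\nu(x)=\pi(x)e^{\Gamma(x)}/Z.\tag{A.5}
$$
Initially $\pi=\beta$. By Proposition 2, $\pi(x)$ is a martingale for every $x$.

The guide *gives up* as soon as a step violates one of the inequalities
$$
\pi(\mathcal X)\le H,\qquad\pi(E_j)\le H\beta(E_j)\quad\text{for each }j\text{ locked at the start of the phase}.\tag{A.6}
$$
By the maximal inequality for nonnegative martingales, this has conditional probability at most $(k+1)/H$ in each phase. Its total probability is at most $(k+1)M/H=1/2$. Steps 3 to 5 concern the run while the guide has not given up.

**Step 3: phases are short.** Whenever a rule is about to be selected, $\Gamma=\theta\sum_{i\notin J}f_i$.

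In an exchange, the first normalizer is at least $\xi$, because $e^{-\theta f_i}\ge1$ on $\{f_i\le0\}$. By Proposition 1, the second is at least $e^{\theta/(6\sqrt d)}/(64d)=e^\Lambda/(64d)$. By (A.1), after $r$ exchanges in the phase,
$$
Z\ge e^{r\Lambda/2}\ge1.\tag{A.7}
$$
If rule (a) does not apply at this time, (A.5) and (A.6) give
$$
\frac12\le\nu(f_{\max}\le\gamma)\le\frac{He^{k\theta\gamma}}Z.
$$
Therefore $r\Lambda/2\le6\Lambda R+\log(2H)\le7\Lambda R$, that is, $r\le14R$. So a phase contains at most $15R$ exchanges. The guide stops or gives up within $M(30R+1)\le m$ steps.

**Step 4: locks persist.** Consider a lock of index $i$ with center $c$. On $U$, every $f_{i'}$ is at most $c$, and $\kappa(f_i-c)^2\le1$. The normalizer of (A.3) is thus at least $\nu(U)e^{-k\theta c-1}$. By (A.7), (A.1) and $c>\gamma$, after this step
$$
\frac HZ\le\frac{eHk\lceil\sqrt\kappa\rceil}{\xi}\,e^{k\theta c}\le e^{2k\theta c}.
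$$
After the step we also have $\Gamma=-\kappa(f_i-c)^2$. This is nonpositive everywhere and at most $-\kappa c^2$ on $E_i$. By (A.5) and (A.6), the initial distribution $\beta'$ of the next phase satisfies
$$
\beta'(E_i)\le e^{2k\theta c-\kappa c^2},\qquad\beta'(E_j)\le e^{2k\theta c}\beta(E_j)\quad\text{for previously locked }j.\tag{A.8}
$$

Suppose that $j$ is locked at level $\ell$ at the start of some phase. Its lock had center in $(\gamma_{\ell-1},\gamma_\ell]$. Every later lock had center at most $\gamma_\ell$, since otherwise $j$ would have been removed. Applying (A.8) at most $M$ times and using (A.2), we find that the initial distribution of this phase satisfies
$$
\beta(E_j)\le\exp\{2Mk\theta\gamma_\ell-\kappa\gamma_{\ell-1}^2\}\le e^{-2Mk\theta\gamma_\ell}\le e^{-2k\theta\gamma}.\tag{A.9}
$$

**Step 5: one cell dominates at the stop.** Suppose that rule (b) is applied. Then rule (a) does not apply. For $j\in J$, combining (A.5)–(A.7), (A.9) and (A.1) gives
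$$
\nu(E_j)\le\nu(f_{\max}>\gamma)+\frac{\pi(E_j)e^{k\theta\gamma}}Z\le\xi+He^{-k\theta\gamma}\le2\xi.
$$
For $i\notin J$, the sign of halfspace $i$ is constant outside $\{f_i\le0\}$, which has mass at most $\xi$. Hence one cell has mass at least $1-2k\xi=1-\epsilon/4$.

Let $\mathcal A$ be the event that some $\nu_t$, $1\le t\le m$, gives mass at least $1-\epsilon/4$ to one cell. We have shown that the guided run satisfies $\mathcal A$ with probability at least $1/2$.

**Step 6: removing the guide.** After stopping or giving up, let the guided run follow Algorithm 1 until time $m$. Let $Q$ be the law of its transcript, consisting of the maps, step types, indices and vectors $G_t$. Let $P$ be the corresponding law for Algorithm 1.

We apply the chain rule for relative entropy. The Forster maps have the same conditional laws under $Q$ and $P$, and contribute nothing. By Proposition 2, (A.4) and (A.1), a guided linear step contributes at most $2\theta+\log(2m)\le3\theta$. A guided quadratic step contributes at most
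$$
2k\theta+7\kappa+(k+1)\log(2m)\le4k\theta+7\kappa\le8\kappa.
$$
Since $m\theta\le32MR\theta=8T$, we obtain $\mathrm{KL}(Q\|P)\le3m\theta+8M\kappa\le32T$.

Data processing gives $Q(\mathcal A)\log\{1/P(\mathcal A)\}\le\mathrm{KL}(Q\|P)+\log2$. Therefore
$$
P(\mathcal A)\ge\tfrac14e^{-64T}.\tag{A.10}
$$

**Step 7: from weights to a region.** We now work under $P$. Let $W_t=\mathbb E_\mu e^{S_t}$, and let $\rho_t=e^{S_t}/W_t$ be the density of $\nu_t$ with respect to $\mu$. For each $x$, put $V_t(x)=\sum_{s\le t}\|\psi_s(x)\|^2$. Always,
$$
V_t(x)\le m\theta+3M\kappa\le11T.
$$
Both $e^{2S_t(x)-V_t(x)}$ and $e^{-S_t(x)-V_t(x)}$ are martingales with mean one. Jensen's inequality gives $W_t^{-1}\le\mathbb E_\mu e^{-S_t}$. Hölder's inequality then yields
$$
\mathbb E\big[(\mathbb E_\mu\rho_t^2)^{1/3}\big]\le\big(\mathbb E\,\mathbb E_\mu e^{2S_t}\big)^{1/3}\big(\mathbb E\,W_t^{-1}\big)^{2/3}\le e^{11T}.
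$$
Put $B=e^{240T}$. By Markov's inequality and $m\le e^T$, the probability that $\mathbb E_\mu\rho_t^2>B$ for some $t$ is at most $e^{-68T}$. Since $T\ge24$, (A.10) shows that with probability at least $e^{-65T}$ there are a time $t$ and a cell $C$ with
$$
\nu_t(C^c)\le\epsilon/4,\qquad\mathbb E_\mu\rho_t^2\le B.
$$

Fix such $t$ and $C$, and let $\bar\rho=\min(\rho_t,4B)$. Then $\mathbb E_\mu\bar\rho\ge1-\mathbb E_\mu\rho_t^2/(4B)\ge3/4$. Consequently,
$$
\int_0^{4B}\mathbb E_\mu\big[(\epsilon-\mathbf 1_{C^c})\mathbf 1\{\rho_t\ge\tau\}\big]\,d\tau=\mathbb E_\mu\big[(\epsilon-\mathbf 1_{C^c})\bar\rho\big]\ge\frac\epsilon2.
$$
For some $\tau$, the set $\Omega=\{\rho_t\ge\tau\}$ therefore satisfies $\epsilon\mu(\Omega)-\mu(\Omega\setminus C)\ge\epsilon/(8B)$. It is $\epsilon$-pure and has mass at least $1/(8B)\ge e^{-241T}$. On $\mathcal X$ it coincides with one of the output regions. ∎

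### Proof of Theorem 2

We use the following result of Goldberg and Jerrum (1995). If the members of a class are specified by $a$ real parameters, and membership can be decided with $b$ arithmetic operations and comparisons, then the class has VC dimension $O(ab)$. An output region of Algorithm 1 needs $O(mkd^2)$ parameters and operations. Evaluating $S_t$ involves no exponentials.

Let $T=T(1/4)$ and $\alpha=e^{-241T}/2$. Draw a sample $(x_i,y_i)$, $i\le n$, and put $N=\lceil4\alpha^{-2}\log(2n)\rceil$. We run $N$ rounds of boosting with abstaining classifiers (Schapire and Singer, 1999), starting from $g=0$.

In each round, let $\mu$ weight the sample in proportion to $e^{-y_ig(x_i)}$. Run Algorithm 1, with purity level $1/4$, independently $\lceil e^{65T}\log(2N/\delta)\rceil$ times. Among the output regions $\Omega$ and labels $b\in\{\pm1\}$, choose the pair that maximizes $\mathbb E_\mu[yb\mathbf 1_\Omega]$. Add $(\alpha/2)b\mathbf 1_\Omega$ to $g$.

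By Theorem 1, with probability at least $1-\delta/2$ every round proposes a $1/4$-pure region of mass at least $2\alpha$. The maximum is then at least $\alpha$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, each round multiplies $\sum_ie^{-y_ig(x_i)}$ by at most $1-\alpha^2/4$. The final sum is at most $1/2$, so $\operatorname{sign}(g)$ fits the sample exactly.

This classifier belongs to a class, fixed in advance, of VC dimension
$$
D=O\big((Nmkd^2)^2\big)=e^{O(T)}\log^2(2n).
$$
By Blumer et al. (1989), with probability at least $1-\delta/2$ every member of the class that fits the sample has error at most $\epsilon$, provided that $n\ge C\epsilon^{-1}\{D\log(1/\epsilon)+\log(2/\delta)\}$ for an absolute constant $C$. This holds for $n=e^{O(T)}\epsilon^{-2}\log(2/\delta)$. Each run of Algorithm 1 takes polynomial time in $n$ and $d$, so (2) gives the stated bound. ∎

### Proof of Corollary 1

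For the first bound take $L=1$, so that $M=k+1$.

For the second, put $z=\sqrt{\log d\,\log(k+1)}$ and $L=\lceil\sqrt{\log d/\log(k+1)}\rceil$. Then $M\le(k+1)^L\le e^{2z}\le\sqrt d$. Each of $k$, $M^{3/2}$, $d^{1/(8L+4)}$ and $\log d$ is $e^{O(z)}$, and Theorem 2 applies. ∎

### Proof of Theorem 3

We build a decision list by removing one region at a time, as Diakonikolas et al. (2019) do for a single halfspace. Let $T=T(\epsilon)$, $\alpha=e^{-241T}$ and $N=\lceil\alpha^{-1}\log(1/\epsilon)\rceil$. Write $P_n$ for the empirical distribution of a sample of size $n$.

While the uncovered points have $P_n$-mass greater than $\epsilon$, let $\mu$ be their empirical distribution. Run Algorithm 1 independently $\lceil e^{65T}\log(2N/\delta)\rceil$ times. Among the output regions with $\mu(\Omega)\ge\alpha$, choose the region and label $b$ with the smallest error rate on the uncovered points of $\Omega$. Append this pair to the list, or halt if there is no such region. At most $N$ pairs are appended. Points that are never covered receive an arbitrary label.

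Consider the sets $A$ obtained by removing at most $N$ regions from one region, and the decision lists $h$ of length at most $N$. By the Goldberg–Jerrum bound, the families of events
$$
\{X\in A\},\qquad\{X\in A,\ Y\ne h^*(X)\},\qquad\{h(X)\ne Y\}
$$
have VC dimension $e^{O(T)}$. Here labels are coded as integers, and intersecting with a fixed event does not increase the VC dimension. Note also that $1/\epsilon\le e^T$. By uniform convergence (Vapnik and Chervonenkis, 1971), $n=e^{O(T)}\log(2/\delta)$ examples estimate all these probabilities to within $\epsilon^2\alpha/2$, with probability at least $1-\delta/2$. Condition (3) then gives, for every such $A$,
$$
P_n\{X\in A,\ Y\ne h^*(X)\}\le\eta P_n(A)+\epsilon^2\alpha.\tag{A.11}
$$

With probability at least $1-\delta/2$, every iteration proposes an $\epsilon$-pure region with $\mu(\Omega)\ge\alpha$. Its uncovered part $A$ has $P_n(A)\ge\epsilon\alpha$. By purity and (A.11), the label of its dominant cell has empirical error rate at most $\eta+2\epsilon$ on $A$. The chosen pair has an error rate no larger than this. The final list therefore has empirical error at most $\eta+3\epsilon$, and true error at most $\eta+4\epsilon$. The total running time is $e^{O(T)}\operatorname{poly}(\log(1/\delta))$. ∎
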